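\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Air}{\textsf{AirGC-CD}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\clip}{\mathtt{clip}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sk}{\mathrm{sk}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\ch}{\mathrm{ch}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
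\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\bmu}{\boldsymbol{\mu}}

\begin{document}

\title{A Two-Row Gaussian Identity for a Short Proof of the\\
Unbiasedness and Convergence of \Air}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The over-the-air federated learning scheme \Air{} of Jang, Lyu, and Yang sketches each local update with a partial Gaussian circulant matrix, clips the sketch, and rescales it.
Its authors prove that the decoded update is exactly unbiased and that learning converges at the rate $\mathcal{O}(1/\sqrt{T})$ with no bias floor.
The hard part is the variance of the decoder, because the rows of the sketch are dependent and the clipper has corners.
Their proof treats the sketch by a fourth-moment calculation and the clipper by a separate expansion involving its distributional second derivative.
We replace both calculations by one identity for a pair of Gaussian rows, obtained by splitting each row along the update before integrating by parts.
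The identity covers equal and distinct rows, and linear and clipped sketches.
It involves only first derivatives, so no Dirac masses or mollification are needed.
From it we obtain the convergence theorem with its original constants, for every clipping ratio and every sketch dimension.
The same splitting, applied to a single row, gives the unbiasedness theorem.
\end{abstract}

\section{Introduction}

\IEEEPARstart{F}{ederated} learning (FL) trains a common model on data held by many edge devices (EDs), which send only their model updates to a parameter server (PS)~\cite{mcmahan}.
With over-the-air computation, the wireless channel itself adds these updates~\cite{yang}.
Analog updates have large peaks, however, and clipping them to protect the amplifier generally biases the sum.

Jang, Lyu, and Yang~\cite{jang} remove this bias by placing a Gaussian circulant sketch before the clipper.
They prove two theorems about the resulting scheme, \Air.
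The first states that the decoded update is exactly unbiased~\cite[Thm.~1]{jang}.
The second, which rests on the first and on a variance bound, is an explicit convergence rate under a peak-power constraint~\cite[Thm.~2]{jang}.
This paper gives a shorter proof of both, using none of the lemmas of~\cite{jang}.

\begin{table}[t]
\centering
\caption{Ingredients of the original proof and of the present one.}
\label{tab:compare}
\footnotesize
\begin{tabular}{@{}lp{0.41\linewidth}l@{}}
\toprule
Step & Proof in \cite{jang} & This paper\\
\midrule
Zero bias & Stein's identity in each coordinate of the generator & Independence in \eqref{eq:split}\\
Sketching variance & Fourth moments and a count of pairs at lag $\bar d/2$ & \eqref{eq:two} with $\psi=\id$\\
Clipping variance, equal rows & Stein expansion with Dirac masses & \eqref{eq:two} with $\psi=f$, $\bM=\bI_d$\\
Clipping variance, distinct rows & The same expansion, conditioning on a symbol at the clipping threshold, and Mehler's formula & \eqref{eq:two} with $\psi=f$, and Mehler's formula\\
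\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work and Research Challenges}

A nonlinearity driven by a Gaussian input acts on correlations as a scalar gain~\cite{bussgang,brillinger}.
For \emph{independent} Gaussian rows, Plan, Vershynin, and Yudovina~\cite[Prop.~1.1]{pvy} compute the mean and variance of the back-projection used in \Air.
Splitting a row into its components along and orthogonal to the signal is the standard device of that literature, and we take it from there.
The mean depends only on the law of one row, so this classical argument already settles unbiasedness.
Korakitis and Nakos~\cite{kn} likewise obtain unbiased fast quantized sketches from Gaussian marginals, and they note that marginals alone do not make the variance decay.
For the variance, two obstacles remain.

\paragraph*{C1) Dependent rows}
All rows of a circulant matrix come from one Gaussian vector.
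Work on circulant binary embeddings~\cite{yu,ds} controls the resulting covariances through correlations between shifts of the input, which random signs make small.
In~\cite{jang}, this idea is combined with a Hermite expansion to obtain bounds quadratic in the autocorrelation.
We keep both of these ingredients.

\paragraph*{C2) A nonsmooth clipper}
The only earlier proof of the clipping-variance bound that we know of is~\cite[App.~E]{jang}.
It integrates by parts twice in the coordinates of the generator, and both derivatives can land on the same clipper.
The resulting Dirac masses must be justified by mollification, evaluated for equal rows, and estimated by a further argument for distinct rows.

\paragraph*{Research question}
These obstacles suggest the following question.
\begin{center}
\fbox{\parbox{0.88\linewidth}{\centering\textbf{\textit{RQ: Can one calculation, using only first derivatives, give both the sketching and the clipping variance with no loss in the constants?}}}}
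\end{center}

\subsection{Contributions}

It can.
The component of a row orthogonal to the update is independent of that row's own symbol.
Integration by parts in this component therefore reaches only the clipper of the \emph{other} row, and no clipper is differentiated twice.
Table~\ref{tab:compare} compares the two proofs.
\begin{itemize}
\item \textbf{Two-row identity:} Lemma~\ref{lem:two} evaluates the expected inner product of two back-projected rows, for any cross-covariance and any Lipschitz nonlinearity. Its orthogonal part can be viewed as a divergence-free case of the second-order Stein formula~\cite{stein,bz}; we prove it directly.
\item \textbf{Variance analysis:} The sketching and clipping variances follow by substitution. For distinct clipped rows, one term of the identity is nonpositive and the other two obey the same classical inequality. This is where the proof becomes simpler.
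\item \textbf{Convergence:} We recover~\cite[Thm.~2]{jang} in full. The final descent argument is the usual one for local SGD~\cite{stich,yyz}, as adapted in~\cite{jang}; we only condense it.
\end{itemize}

\subsection{Notations}

We write $[K]=\{1,\dots,K\}$, $[\bx]_j$ for the $j$-th entry of $\bx$, and $\|\cdot\|$ for the Euclidean norm.
The variable $Z$ is standard normal, with density $\phi$ and upper tail $Q$.
The map $\clip_\tau$ projects each entry onto $[-\tau,\tau]$, and $\id(x)=x$.
A clipping ratio $\gamma>0$ is fixed throughout, and $\alpha=\mathbb{P}(|Z|<\gamma)$.

\section{System Model}

We recall the scheme of~\cite{jang}.

\paragraph*{Learning modeling}
The $K$ EDs minimize $F=\frac1K\sum_kF_k$ over $\mathbb{R}^d$, where $d\ge2$.
In round $t$, ED $k$ starts at the global model $\bw_{k,t,0}=\bw_{G,t}$ and takes $I$ stochastic gradient steps $\bw_{k,t,i+1}=\bw_{k,t,i}-\eta\bg_{k,t,i}$.
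Its update is $\Delta\bw_{k,t}=\bw_{k,t,I}-\bw_{G,t}$, and the average update is $\Delta\bw_{G,t}=\frac1K\sum_k\Delta\bw_{k,t}$.

\paragraph*{Sketching and clipping}
Let $\bar d=2^{\lceil\log_2d\rceil}$ and $1\le m\le\bar d$.
Each round draws, independently, standard normals $\zeta_p$ indexed by the residues modulo $\bar d$, uniform signs $\epsilon_1,\dots,\epsilon_d$, and residues $\omega_1,\dots,\omega_m$ sampled uniformly without replacement.
The $i$-th row of the sketch $\bPhi_t\in\mathbb{R}^{m\times d}$ is $\ba_i^\top/\sqrt m$, where
\begin{equation}\label{eq:rows}
[\ba_i]_j=\epsilon_j\,\zeta_{\omega_i-j},\qquad j\in[d].
\end{equation}
This is the matrix $m^{-1/2}\mathbf{P}_\Omega\mathbf{C}\mathbf{D}\mathbf{J}$ of~\cite{jang}, written entrywise.
The order of the rows does not affect the law of the decoded update, so we list them in the order drawn, which makes them exchangeable.
Given the signs and the $\omega_i$, the rows are jointly Gaussian and each $\ba_i$ is $\mathcal{N}(\mathbf{0},\bI_d)$.
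ED $k$ forms the block
\begin{equation}\label{eq:block}
\bs_{k,t}=\alpha^{-1}\clip_{\tau_{k,t}}(\bPhi_t\Delta\bw_{k,t}),\qquad
\tau_{k,t}=\gamma\|\Delta\bw_{k,t}\|/\sqrt m .
\end{equation}

\paragraph*{Channel modeling and decoding}
ED $k$ inverts its channel gain $h_{k,t}$ and sends $(c_t/h_{k,t})\bs_{k,t}$, so the PS observes $\by_t=c_t\sum_k\bs_{k,t}+\bn_t$ with $\bn_t\sim\mathcal{N}(\mathbf{0},N_0\bI_m)$.
The scale $c_t$ is the largest one allowed by the peak power $P_{\mathrm{pk}}$:
\begin{equation}\label{eq:scale}
c_t^{-2}=\max_k\frac{\|\bs_{k,t}\|_\infty^2}{P_{\mathrm{pk}}\,h_{k,t}^2}.
\end{equation}
The next model is $\bw_{G,t+1}=\bw_{G,t}+\Delta\widehat\bw_{G,t}$, where
\begin{equation}\label{eq:decoder}
\Delta\widehat\bw_{G,t}=\frac{\bPhi_t^\top\by_t}{c_tK}
=\frac1K\sum_k\bPhi_t^\top\bs_{k,t}+\frac{\bPhi_t^\top\bn_t}{c_tK}.
\end{equation}
If all updates vanish, we read the last expression with $1/c_t=0$.

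As in the analysis of~\cite{jang}, the sketch, the noise, and the vector of gains of round $t$ are independent of one another and of the history, which includes the local training of that round.
We write $\E_t$ for expectation given this history.
We take $H=\E[\max_kh_{k,t}^{-2}]$ to be finite.
Otherwise the convergence bound is vacuous, and the proof of unbiasedness applies given the gains.

\section{Proposed Method: Splitting the Rows Along the Update}

This section writes the decoding error as an average over rows and then computes the interaction of two rows.

\subsection{The Decoder as a Row Average}

For a unit vector $\bu$, split each row as
\begin{equation}\label{eq:split}
\ba_i=Z_i\bu+\bb_i,\qquad Z_i=\langle\ba_i,\bu\rangle .
\end{equation}
Since $\ba_i$ is standard normal, $\bb_i$ is centered, orthogonal to $\bu$, and independent of $Z_i\sim\mathcal{N}(0,1)$.
For a scalar function $\psi$, define
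\begin{equation}\label{eq:v}
\bv_\psi(\bu)=\frac1m\sum_{i=1}^m\ba_i\,\psi(Z_i).
\end{equation}
Two choices of $\psi$ occur.
The first is $\id$, for which $\bv_\id(\bu)=\bPhi_t^\top\bPhi_t\bu$.
The second is the Bussgang residual $f(x)=\clip_\gamma(x)-\alpha x$.
Write $\Delta\bw_{k,t}=\|\Delta\bw_{k,t}\|\bu_k$ with $\|\bu_k\|=1$.
Substituting $\clip_\gamma=\alpha\,\id+f$ into \eqref{eq:block} and \eqref{eq:decoder} gives the error decomposition of~\cite{jang}:
\begin{equation}\label{eq:errors}
\Delta\widehat\bw_{G,t}-\Delta\bw_{G,t}
=\underbrace{(\bPhi_t^\top\bPhi_t-\bI_d)\Delta\bw_{G,t}}_{\be_\sk}
+\underbrace{\frac1{K\alpha}\sum_k\|\Delta\bw_{k,t}\|\,\bv_f(\bu_k)}_{\be_\cl}
+\underbrace{\frac{\bPhi_t^\top\bn_t}{c_tK}}_{\be_\ch}.
\end{equation}

\subsection{Two Classical Facts}

\paragraph*{Gaussian integration by parts}
Let $U,Y_1,\dots,Y_n$ be centered and jointly Gaussian, and let $\psi_1,\dots,\psi_n$ be Lipschitz.
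Then
\begin{equation}\label{eq:stein}
\E\Big[U\prod_i\psi_i(Y_i)\Big]=\sum_i\E[UY_i]\;\E\Big[\psi_i'(Y_i)\prod_{j\ne i}\psi_j(Y_j)\Big].
\end{equation}
This is the one-variable identity $\E[Ug(U)]=\E[U^2]\,\E[g'(U)]$ of~\cite{stein}, applied after regressing each $Y_i$ on $U$.
In particular, a factor with $\E[UY_i]=0$ is held fixed and contributes no term, so it may also be any bounded measurable function.
Since $f'(x)=\mathbf{1}\{|x|<\gamma\}-\alpha$, the simplest case of \eqref{eq:stein} gives
\begin{equation}\label{eq:centered}
\E[Zf(Z)]=\E[f'(Z)]=0 .
\end{equation}

\paragraph*{Mehler's formula}
Let $Z_1,Z_2$ be jointly Gaussian standard normals with correlation $r$.
If $\E[g(Z)^2]<\infty$ and $\hat g_k$ are the coefficients of $g$ in the orthonormal Hermite basis, then $\E[g(Z_1)g(Z_2)]=\sum_{k\ge0}\hat g_k^2r^k$~\cite[Ch.~11]{odonnell}.
An odd $g$ has only odd $k$ in this sum, and an even $g$ of mean zero has only even $k\ge2$.
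Hence
\begin{align}
r\,\E[g(Z_1)g(Z_2)]&\ge0 &&\text{if $g$ is odd,}\label{eq:odd}\\
0\le\E[g(Z_1)g(Z_2)]&\le r^2\,\E[g(Z)^2] &&\text{if $g$ is even and $\E[g(Z)]=0$.}\label{eq:even}
\end{align}

\subsection{The Interaction of Two Rows}

\begin{lemma}[Two-row identity]\label{lem:two}
Let $\ba_1,\ba_2$ be jointly Gaussian, each $\mathcal{N}(\mathbf{0},\bI_d)$, with $\bM=\E[\ba_1\ba_2^\top]$.
For a unit vector $\bu$, put $Z_i=\langle\ba_i,\bu\rangle$, $r=\bu^\top\bM\bu$, and $\kappa=\bu^\top\bM^2\bu$.
Then, for every Lipschitz $\psi$,
\begin{align}\label{eq:two}
\E\big\langle\ba_1\psi(Z_1),\ba_2\psi(Z_2)\big\rangle
&=\E[Z_1\psi(Z_1)\,Z_2\psi(Z_2)]+(\tr\bM-r)\,\E[\psi(Z_1)\psi(Z_2)]\nonumber\\
&\quad+(\kappa-r^2)\,\E[\psi'(Z_1)\psi'(Z_2)].
\end{align}
See Appendix~\ref{app:two} for the proof.
\end{lemma}

Here $r$ is the correlation of $Z_1$ and $Z_2$.
The circulant structure enters \eqref{eq:two} only through the three numbers $\tr\bM$, $r$, and $\kappa$.
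The next lemma bounds them, using the sign averages that also appear in~\cite[Apps.~C and~E]{jang}.

\begin{lemma}[Distinct circulant rows]\label{lem:circ}
Let $m\ge2$, and let $\bM$, $r$, $\kappa$ belong to the rows $\ba_1,\ba_2$ of \eqref{eq:rows}, given the signs and the $\omega_i$.
Then $\tr\bM=0$ and $\kappa\le1$.
Averaged over the signs and the $\omega_i$,
\begin{equation}\label{eq:circ}
\E[\kappa]\le\frac1{\bar d-1},\qquad \E[r^2]\le\frac2{\bar d-1}.
\end{equation}
See Appendix~\ref{app:circ} for the proof.
\end{lemma}

\section{Theoretical Analysis}

We now derive, in order, the bias, the variance, and the convergence rate.

\subsection{Aggregation Bias}

\begin{theorem}[Unbiased aggregation; {\cite[Thm.~1]{jang}}]\label{thm:bias}
For every $\gamma>0$ and every unit vector $\bu$, we have $\E[\bv_f(\bu)]=\mathbf{0}$.
Thus the clipping error of each ED has mean zero, and
\begin{equation}
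\E_t[\Delta\widehat\bw_{G,t}]=\Delta\bw_{G,t}.
\end{equation}
See Appendix~\ref{app:bias} for the proof.
\end{theorem}

This theorem looks at one row at a time and needs neither lemma.

\subsection{Variance of the Recovered Update}

Put $\Gamma=\alpha-2\gamma\phi(\gamma)$ and $A=\Gamma+2\gamma^2Q(\gamma)-\alpha^2$.
The constants of~\cite[Prop.~1]{jang}, with the factor $1+\varepsilon_\cl$ used there multiplied out, are
\begin{equation}\label{eq:deltas}
\begin{gathered}
\Delta_\sk=\frac{d+1}{m}+\frac1{\bar d-1},\qquad
\Delta_\ch=\frac{d\gamma^2N_0H}{m\alpha^2KP_{\mathrm{pk}}},\\
\Delta_\cl=\frac{dA+2(1-\alpha)\Gamma}{m\alpha^2}
+\frac{4\alpha(1-\alpha)+8\gamma\phi(\gamma)}{(\bar d-1)\alpha^2}.
\end{gathered}
\end{equation}

\begin{proposition}[Variance]\label{prop:var}
For all local updates,
\begin{equation}\label{eq:var}
\E_t\|\Delta\widehat\bw_{G,t}-\Delta\bw_{G,t}\|^2
\le2\Delta_\sk\|\Delta\bw_{G,t}\|^2+\frac{2\Delta_\cl+\Delta_\ch}{K}\sum_k\|\Delta\bw_{k,t}\|^2 .
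\end{equation}
See Appendix~\ref{app:var} for the proof.
\end{proposition}

\begin{remark}
This route bypasses two steps of~\cite[App.~E]{jang} that need small repairs.
First, the term containing $f''$ is estimated there by appeal to a bound on $|f|$, although $f$ is unbounded.
The estimate itself is true, because $f$ is odd and $1$-Lipschitz; here the term never arises.
Second, the channel term there has a maximum over EDs outside an expectation over the updates, where it belongs inside.
We condition on the updates and bound the maximum by the sum, which is all that the convergence theorem needs.
\end{remark}

\subsection{Convergence Analysis}

The hypotheses are those of~\cite{jang}.

\begin{assumption}\label{as:main}
The losses and stochastic gradients have the following properties.
\begin{itemize}
\item[(A1)] $F\ge F^\star>-\infty$.
\item[(A2)] Each $\nabla F_k$ is $\beta$-Lipschitz.
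\item[(A3)] Given the past, the gradients $\bg_{k,t,i}$ are independent across $k$, with means $\nabla F_k(\bw_{k,t,i})$ and mean squared deviations at most $\xi^2$.
\item[(A4)] $\|\nabla F_k\|^2\le G_1^2$ everywhere. Hence $\E\|\bg_{k,t,i}\|^2\le G_2^2:=G_1^2+\xi^2$.
\end{itemize}
\end{assumption}

Let $\bar\bw_{G,t,i}=\frac1K\sum_k\bw_{k,t,i}$ and $\Delta_F=F(\bw_{G,0})-F^\star$.

\begin{theorem}[Convergence; {\cite[Thm.~2]{jang}}]\label{thm:conv}
Let Assumption~\ref{as:main} hold, and let $\eta=\frac1{\sqrt{TI}}\le\frac1{\beta(1+2I\Delta_\sk)}$.
Then
\begin{align}\label{eq:rate}
\frac1{TI}\sum_{t=0}^{T-1}\sum_{i=0}^{I-1}\E\|\nabla F(\bar\bw_{G,t,i})\|^2
&\le\frac1{\sqrt{TI}}\Big[2\Delta_F+\frac{\beta\xi^2}{K}(1+2I\Delta_\sk)+\beta I(2\Delta_\cl+\Delta_\ch)G_2^2\Big]\nonumber\\
&\quad+\frac{\beta^2(I-1)G_2^2}{3T}.
\end{align}
See Appendix~\ref{app:conv} for the proof.
\end{theorem}

The step-size condition and every constant in \eqref{eq:rate} agree with~\cite{jang}.
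The clipping ratio derived there from this bound is therefore unchanged.

\section{Conclusion}

We have reproved the unbiasedness and convergence theorems of \Air{} by splitting each row of the sketch along the update.
For one row, the splitting gives the mean.
For two rows, it gives a single identity that contains both the sketching and the clipping variance and never differentiates the clipper twice.
The circulant structure is needed only for the elementary bounds of Lemma~\ref{lem:circ}.

\begin{thebibliography}{14}
\bibitem{mcmahan} B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{Proc. AISTATS}, 2017.
\bibitem{yang} K. Yang, T. Jiang, Y. Shi, and Z. Ding, ``Federated learning via over-the-air computation,'' \emph{IEEE Trans. Wireless Commun.}, vol.~19, no.~3, 2020.
\bibitem{jang} J. Jang, H. Lyu, and H. J. Yang, ``AirGC-CD: Gaussian-circulant precoding for exactly debiasable PAPR reduction in over-the-air federated learning,'' arXiv:2609.23084, 2026.
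\bibitem{bussgang} J. J. Bussgang, ``Crosscorrelation functions of amplitude-distorted Gaussian signals,'' MIT Res. Lab. Electron., Tech. Rep. 216, 1952.
\bibitem{brillinger} D. R. Brillinger, ``A generalized linear model with `Gaussian' regressor variables,'' in \emph{A Festschrift for Erich L. Lehmann}. Wadsworth, 1983.
\bibitem{pvy} Y. Plan, R. Vershynin, and E. Yudovina, ``High-dimensional estimation with geometric constraints,'' arXiv:1404.3749, 2014.
\bibitem{kn} A. Korakitis and V. Nakos, ``Fast quantized Johnson--Lindenstrauss transforms,'' arXiv:2610.16289, 2026.
\bibitem{yu} F. X. Yu, A. Bhaskara, S. Kumar, Y. Gong, and S.-F. Chang, ``On binary embedding using circulant matrices,'' arXiv:1511.06480, 2015.
\bibitem{ds} S. Dirksen and A. Stollenwerk, ``Fast binary embeddings with Gaussian circulant matrices: Improved bounds,'' arXiv:1608.06498, 2016.
\bibitem{stein} C. M. Stein, ``Estimation of the mean of a multivariate normal distribution,'' \emph{Ann. Statist.}, vol.~9, no.~6, 1981.
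\bibitem{bz} P. C. Bellec and C.-H. Zhang, ``Second order Stein: SURE for SURE and other applications in high-dimensional inference,'' arXiv:1811.04121, 2018.
\bibitem{stich} S. U. Stich, ``Local SGD converges fast and communicates little,'' arXiv:1805.09767, 2018.
\bibitem{yyz} H. Yu, S. Yang, and S. Zhu, ``Parallel restarted SGD with faster convergence and less communication: Demystifying why model averaging works for deep learning,'' in \emph{Proc. AAAI}, 2019.
\bibitem{odonnell} R. O'Donnell, \emph{Analysis of Boolean Functions}. Cambridge Univ. Press, 2014.
\end{thebibliography}

\appendices

\section{Proof of Lemma~\ref{lem:two}}\label{app:two}

By \eqref{eq:split}, $\langle\ba_1,\ba_2\rangle=Z_1Z_2+\langle\bb_1,\bb_2\rangle$, and $Z_1Z_2$ gives the first term of \eqref{eq:two}.
Fix $j\in[d]$ and let $U_i=[\bb_i]_j$, so that $\E[U_1Z_1]=\E[U_2Z_2]=0$.
Applying \eqref{eq:stein} to $U_1$ and then to $U_2$,
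\begin{align*}
\E[U_1U_2\psi(Z_1)\psi(Z_2)]
&=\E[U_1U_2]\,\E[\psi(Z_1)\psi(Z_2)]+\E[U_1Z_2]\,\E[U_2\psi(Z_1)\psi'(Z_2)]\\
&=\E[U_1U_2]\,\E[\psi(Z_1)\psi(Z_2)]+\E[U_1Z_2]\,\E[U_2Z_1]\,\E[\psi'(Z_1)\psi'(Z_2)].
\end{align*}
Summed over $j$, the two coefficients become $\E\langle\bb_1,\bb_2\rangle=\tr\bM-r$ and
\[
\big\langle\E[\bb_1Z_2],\E[\bb_2Z_1]\big\rangle=\langle\bM\bu-r\bu,\ \bM^\top\bu-r\bu\rangle=\kappa-r^2 .
\]
This proves \eqref{eq:two}.\hfill$\square$

\section{Proof of Lemma~\ref{lem:circ}}\label{app:circ}

The lag $\ell=\omega_2-\omega_1$ is uniform on the $\bar d-1$ nonzero residues and independent of the signs.
By \eqref{eq:rows}, $[\bM]_{j,k}$ equals $\epsilon_j\epsilon_k$ if $k\equiv j+\ell$ and is zero otherwise, so $\tr\bM=0$.
Put $z_j=\epsilon_j[\bu]_j$ for $j\in[d]$ and $z_j=0$ at the other residues.
Then
\[
r=\sum_{j\in[d]}z_jz_{j+\ell},\qquad \kappa=\sum_{j\in[d]}z_{j-\ell}z_{j+\ell}.
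\]
Cauchy--Schwarz gives $\kappa\le1$.
The sign average of $\kappa$ vanishes unless $2\ell\equiv0$, which happens for only one nonzero lag.
This gives the first bound in \eqref{eq:circ}.

The sign average of $z_jz_{j+\ell}z_kz_{k+\ell}$ vanishes unless $\{k,k+\ell\}=\{j,j+\ell\}$, which leaves at most two values of $k$ for each $j$.
Hence $\E[r^2\mid\ell]\le2\sum_jz_j^2z_{j+\ell}^2$.
The right side sums over $\ell$ to at most $2\|\bu\|^4=2$, which gives the second bound.\hfill$\square$

\section{Proof of Theorem~\ref{thm:bias}}\label{app:bias}

In \eqref{eq:split}, $\bb_i$ is centered and independent of $Z_i$, so $\E[\bv_\psi(\bu)]=\E[Z\psi(Z)]\,\bu$.
This equals $\bu$ for $\psi=\id$, and it equals $\mathbf{0}$ for $\psi=f$ by \eqref{eq:centered}.
Thus $\be_\sk$ and $\be_\cl$ in \eqref{eq:errors} have mean zero.
So does $\be_\ch$, since $\bn_t$ is centered and independent of $(\bPhi_t,c_t)$.\hfill$\square$

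\section{Proof of Proposition~\ref{prop:var}}\label{app:var}

Expand $\|\bv_\psi(\bu)\|^2$ and apply Lemma~\ref{lem:two} given the signs and the $\omega_i$.
Each of the $m$ pairs of equal rows has $\bM=\bI_d$ and $r=\kappa=1$.
By exchangeability,
\begin{equation}\label{eq:second}
\E\|\bv_\psi(\bu)\|^2=\frac{\E[Z^2\psi(Z)^2]+(d-1)\,\E[\psi(Z)^2]}{m}+\frac{m-1}{m}\,\E[R_\psi],
\end{equation}
where $R_\psi$ is the right side of \eqref{eq:two} for the two distinct rows of Lemma~\ref{lem:circ}.
The last term is absent if $m=1$.

\paragraph*{Compression loss}
For $\psi=\id$, the first numerator is $d+2$, and $R_\id=(1+2r^2)-r^2+(\kappa-r^2)=1+\kappa$.
Subtracting the squared norm of the mean and using \eqref{eq:circ},
\[
\E\|\bv_\id(\bu)-\bu\|^2=\frac{d+1}{m}+\frac{m-1}{m}\,\E[\kappa]\le\Delta_\sk .
\]
Hence $\E_t\|\be_\sk\|^2\le\Delta_\sk\|\Delta\bw_{G,t}\|^2$.

\paragraph*{Clipping loss}
We first evaluate the scalar moments.
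Let $q=\E[f'(Z)^2]=\alpha(1-\alpha)$.
Integration by parts gives $\E[Z^2\mathbf{1}\{|Z|<\gamma\}]=\Gamma\le\alpha$.
By \eqref{eq:centered} and $\clip_\gamma(x)^2\le x\,\clip_\gamma(x)$,
\[
\E[f(Z)^2]=\E[\clip_\gamma(Z)^2]-\alpha^2=A\le\alpha-\alpha^2=q .
\]
By \eqref{eq:stein}, \eqref{eq:centered}, and $f(x)=(1-\alpha)x$ on $|x|<\gamma$,
\[
\E[Z^2f(Z)^2]=A+2\,\E[Zf(Z)f'(Z)]=A+2(1-\alpha)\Gamma\le3q .
\]
So the first numerator in \eqref{eq:second} is $dA+2(1-\alpha)\Gamma$.

Now consider the three terms of $R_f$.
The middle one is nonpositive by \eqref{eq:odd}, because $f$ is odd and $\tr\bM=0$.
The functions $xf(x)$ and $f'(x)$ are even, and they have mean zero by \eqref{eq:centered}.
Since $\kappa-r^2\le1$, \eqref{eq:even} bounds the first and third terms by $3qr^2$ and $qr^2$.
Thus $R_f\le4qr^2$, and \eqref{eq:circ} gives
\[
\E\|\bv_f(\bu)\|^2\le\frac{dA+2(1-\alpha)\Gamma}{m}+\frac{8q}{\bar d-1}\le\alpha^2\Delta_\cl .
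\]
The last step uses $q\le2\gamma\phi(\gamma)$, which is the product of $\alpha\le2\gamma\phi(0)$ and $1-\alpha=2\int_0^\infty\phi(x+\gamma)\,dx\le e^{-\gamma^2/2}$.
By convexity, $\E_t\|\be_\cl\|^2\le\frac{\Delta_\cl}{K}\sum_k\|\Delta\bw_{k,t}\|^2$.

\paragraph*{Channel noise}
Since $\|\bs_{k,t}\|_\infty\le\tau_{k,t}/\alpha$, \eqref{eq:scale} gives
\[
c_t^{-2}\le\frac{\gamma^2\max_kh_{k,t}^{-2}}{m\alpha^2P_{\mathrm{pk}}}\sum_k\|\Delta\bw_{k,t}\|^2 .
\]
The right side is independent of $(\bPhi_t,\bn_t)$, and $\E\|\bPhi_t^\top\bn_t\|^2=N_0\,\E\|\ba_1\|^2=dN_0$.
Hence $\E_t\|\be_\ch\|^2\le\frac{\Delta_\ch}{K}\sum_k\|\Delta\bw_{k,t}\|^2$.

Finally, $\be_\ch$ has mean zero given the history, the sketch, and the gains, so it is uncorrelated with $\be_\sk+\be_\cl$.
The inequality $\|\be_\sk+\be_\cl\|^2\le2\|\be_\sk\|^2+2\|\be_\cl\|^2$ now yields \eqref{eq:var}.\hfill$\square$

\section{Proof of Theorem~\ref{thm:conv}}\label{app:conv}

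Put $L=\beta(1+2I\Delta_\sk)$ and $\Lambda=2\Delta_\cl+\Delta_\ch$.
Fix a round $t$, and write $\bx_i=\bar\bw_{G,t,i}$, $\bar\bg_i=\frac1K\sum_k\bg_{k,t,i}$, and $\bmu_i=\frac1K\sum_k\nabla F_k(\bw_{k,t,i})$.
Then $\bx_{i+1}=\bx_i-\eta\bar\bg_i$.
By (A3), $\bar\bg_i$ has conditional mean $\bmu_i$, and $\E\|\bar\bg_i\|^2\le\E\|\bmu_i\|^2+\xi^2/K$.
Cauchy--Schwarz and (A4) give
\begin{equation}\label{eq:steps}
\|\Delta\bw_{G,t}\|^2\le\eta^2I\sum_{i=0}^{I-1}\|\bar\bg_i\|^2,\qquad
\E\|\bw_{k,t,i}-\bw_{G,t}\|^2\le\eta^2i^2G_2^2\quad(0\le i\le I).
\end{equation}

Apply $F(\by)-F(\bx)\le\langle\nabla F(\bx),\by-\bx\rangle+\frac\beta2\|\by-\bx\|^2$ to each step of the path $\bx_0,\dots,\bx_I,\bw_{G,t+1}$.
The last step is the decoding error.
Its linear term has mean zero by Theorem~\ref{thm:bias}, and its quadratic term is bounded by \eqref{eq:var} and \eqref{eq:steps}.
Therefore
\begin{equation}\label{eq:descent}
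\E[F(\bw_{G,t+1})-F(\bw_{G,t})]
\le\sum_{i=0}^{I-1}\E\Big[-\eta\langle\nabla F(\bx_i),\bmu_i\rangle+\frac{L\eta^2}{2}\|\bar\bg_i\|^2\Big]+\frac{\beta\eta^2I^2\Lambda G_2^2}{2}.
\end{equation}
Because $\eta L\le1$, completing the square bounds the $i$-th summand by
\[
\frac\eta2\,\E\|\nabla F(\bx_i)-\bmu_i\|^2-\frac\eta2\,\E\|\nabla F(\bx_i)\|^2+\frac{L\eta^2\xi^2}{2K}.
\]
The average $\bx_i$ minimizes the sum of squared distances to the local iterates, so (A2) and \eqref{eq:steps} give
\[
\E\|\nabla F(\bx_i)-\bmu_i\|^2
\le\frac{\beta^2}{K}\sum_k\E\|\bw_{k,t,i}-\bx_i\|^2
\le\frac{\beta^2}{K}\sum_k\E\|\bw_{k,t,i}-\bw_{G,t}\|^2
\le\beta^2\eta^2i^2G_2^2 .
\]
Insert these bounds into \eqref{eq:descent}, use $\sum_{i=0}^{I-1}i^2\le(I-1)I^2/3$, and sum over $t<T$.
The left side telescopes to at least $-\Delta_F$ by (A1).
After division by $\eta TI/2$,
\[
\frac1{TI}\sum_{t=0}^{T-1}\sum_{i=0}^{I-1}\E\|\nabla F(\bar\bw_{G,t,i})\|^2
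\le\frac{2\Delta_F}{\eta TI}+\frac{\eta L\xi^2}{K}+\eta\beta I\Lambda G_2^2+\frac{\eta^2\beta^2I(I-1)G_2^2}{3}.
\]
Setting $\eta=1/\sqrt{TI}$ gives \eqref{eq:rate}.\hfill$\square$

\end{document}
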